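# The Bit Complexity of Robust Coverage Summaries under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone submodular maximization with knapsack budget $K$ admits summaries of $\tilde O(K+m)$ items that withstand the removal of any $m$ items. These summaries are decoded with a value oracle. We ask how many bits a summary needs when it must stand on its own, and we answer the question for coverage objectives: the budget and the number of removals multiply.

Let $\kappa=\min\{K,m\}$. A constant-factor approximation is possible with $\tilde O(K+m\kappa)$ bits. For every $\delta>0$ it requires $m\kappa^{1-\delta}$ bits, even against oblivious removals and even if the approximation factor is a small power of $\kappa$. When $m$ is at least quasi-polynomial in $K$, we obtain the whole trade-off: an adversarially robust $\Theta(1/\alpha)$-approximation takes $\tilde\Theta(mK/\alpha)$ bits. Our construction also shows that sketching a coverage function on $n$ items, or the cuts of an $n$-vertex hypergraph, takes $n^{2-\delta}$ bits even with a polynomial error factor.

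## 1 Introduction

Selecting a few items that cover as much as possible is a basic task in recommendation, data summarization and network analysis. On large inputs one first compresses the data to a summary and later selects from it. In between, some items may be withdrawn by their owners or dismissed by a user.

Avdiukhin, Mitrović, Yaroslavtsev and Zhou [AMYZ19] showed that protection against such removals is cheap when measured in items. For a monotone submodular objective and a knapsack budget $K$, a summary of $\tilde O(K+m)$ items retains a constant fraction of the optimum after any $m$ removals. To find the surviving solution, however, one must evaluate the objective, and the data behind these evaluations is not counted.

In this paper we count it: *how many bits are in a robust summary?* Coverage is the natural place to look for a bound of $\tilde O(K+m)$ bits. Without removals, sketching makes the oracle unnecessary [BEM17, MV17], and [AMYZ19] ask in closing whether such sketches can be made robust. We show that they can, but that the price is close to $\min\{K,m\}$ bits per removal.

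### 1.1 Robust Coverage Sketches

Let $V=\{1,\dots,n\}$ be a set of *items*. Item $e$ has a set $A_e\subseteq U$ of *points* and a cost $1\le c(e)\le K$. The objective is $f(Z)=|\bigcup_{e\in Z}A_e|$. A set $Z$ is *feasible* if $c(Z)\le K$, and $\mathrm{OPT}(W)$ is the largest value of a feasible subset of $W$. Unit costs with $K=k$ give the *cardinality constraint* $k$.

Throughout, $1\le m\le n$ and $\kappa=\min\{K,m\}$. Costs have logarithmically many bits, and $\tilde O$ hides factors polylogarithmic in $n$, $|U|$ and $K$.

**Problem 1.1 (Robust coverage sketching).** An encoder maps the instance to a string of $B$ bits, the *sketch*. A decoder receives the sketch and the names of a set $E$ of at most $m$ removed items, and outputs a feasible $Z\subseteq V\setminus E$. The two may share random coins. For $\alpha\ge1$, the sketch gives a $1/\alpha$-approximation

- against *adversarial* removals if, for each instance, with probability at least $1/2$ we have $f(Z)\ge \mathrm{OPT}(V\setminus E)/\alpha$ for all $E$ simultaneously;
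- against *oblivious* removals if, for each instance and each $E$, we have $\mathbb E f(Z)\ge \mathrm{OPT}(V\setminus E)/\alpha$.

The first guarantee implies the second up to a factor of two. The final memory state of a streaming algorithm is a sketch, so lower bounds on $B$ are also space lower bounds.

### 1.2 Our Results

**Lower bounds.** Our main result holds for encoders and decoders of unlimited computational power.

**Theorem 1.2 (Main theorem).** For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for all sufficiently large $\kappa$, a $\kappa^{-\gamma}$-approximation against oblivious removals requires $m\kappa^{1-\delta}$ bits (see Theorem 3.4).

The hard instances have at most $m$ nonempty items and at most $m$ points. For $K=m$, the sketch must therefore be almost as long as their entire incidence matrix.

When there are many removals, we also determine the dependence on the approximation factor.

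**Theorem 1.3 (Adversarial trade-off).** Let $k\ge2$ and $b\ge1$ be integers with $m\ge(32k)^b$. Under cardinality constraint $k$, a $1/\alpha$-approximation against adversarial removals requires $\Omega(mk^{1-2/b}/\alpha)$ bits. For $b=\lceil\log_2k\rceil$ this is $\Omega(mk/\alpha)$.

**Algorithms.** The next theorem matches Theorem 1.2 up to $\kappa^\delta$ and logarithmic factors. It matches the last bound of Theorem 1.3 up to logarithmic factors.

**Theorem 1.4 (One knapsack constraint).** For $1\le\alpha\le\kappa$, a sketch of $\tilde O(K+m\kappa/\alpha)$ bits gives an $\Omega(1/\alpha)$-approximation against adversarial removals, in polynomial time. For $\alpha=1$ it can be built in one pass over the items with $\tilde O(mK)$ bits of memory.

Under a cardinality constraint, the sketch of [BEM17] can be made robust with no loss in its ratio.

**Theorem 1.5 (Edge arrivals).** Suppose the pairs $(e,x)$ with $x\in A_e$ arrive once each, in any order. Under cardinality constraint $k$, a one-pass polynomial-time algorithm with $\tilde O(n/\epsilon^4+mk/\epsilon^2)$ bits gives a $(1-1/e-\epsilon)$-approximation against adversarial removals.

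**Estimating values.** A decoder that can estimate all values can also maximize. This gives a consequence that does not involve removals.

**Corollary 1.6.** For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for large $n$. A data structure that, with probability at least $1/2$, provides estimates $f(Z)\le\tilde f(Z)\le n^\gamma f(Z)$ for all $Z\subseteq V$ needs $n^{2-\delta}$ bits. The same holds for the cut function of a hypergraph on $n+1$ vertices.

### 1.3 Previous Work

Robust summaries have been studied under cardinality constraints [MKK17, MBN+17, KZK18, FNSZ20], matroids [DFL+22, ZTG22] and knapsacks [AMYZ19, CHH24]. These algorithms query the objective after the removals. The lower bound that [AMYZ19] match is $\Omega(K+m)$ items.

Bateni, Esfandiari and Mirrokni [BEM17] and McGregor and Vu [MV17] approximate maximum coverage in $\tilde O(n)$ space without an oracle. Ene et al. [EEM+25] extend this to non-adaptive turnstile streams, in which a removed set is replayed point by point. Theorem 1.2 shows that removal by name is polynomially harder. Applying the sampling of [MV17] to a summary of $\tilde O(K+m)$ items gives $\tilde O(K(K+m))$ bits. Theorem 1.4 improves on this when $m\ll K$ or $\alpha$ is large, but our main contribution is the lower bound.

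For small constant error, the near-quadratic cost of sketching all coverage values is known. See Chierichetti et al. [CGK+26] and the itemset bounds of Liberty et al. [LMTU16]. Kapralov et al. [KKTY21] use Ruzsa–Szemerédi graphs to prove lower bounds for $(1\pm\epsilon)$-sketches of hypergraph cuts. These results concern accurate estimation, and they do not bound the cost of finding a good solution. We are not aware of an earlier near-quadratic bound for large approximation factors, for either task.

## 2 Techniques

A standard way to show that a graph is incompressible is to split its edges into induced matchings, delete edges at random, and reveal only later which matching matters [GKK12]. Alon, Moitra and Sudakov [AMS12], building on [Beh46, FL12], construct nearly complete graphs with very large induced matchings.

Induced matchings do not suffice here, because the adversary removes items but not points. The items of a matching still cover all their other neighbors, and these can far outnumber the matched points. We need a dense incidence graph in which the matched points make up almost the *entire* neighborhood of each matching.

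We get this from a property of high-dimensional balls. Consider the balls of radius $\rho/2$ that lie inside a ball of radius $\rho$ and touch its boundary. Each of them comes close to the boundary only near its point of contact. After discretizing and thinning, each small ball has exactly one point in a thin outer shell of the large ball. That shell holds almost all lattice points of the large ball, so almost all of the coverage comes from the points of contact. Moving the large ball makes a different point of each small ball the relevant one. The use of lattice midpoints and the parallelogram law follows [AMS12]. What we add is the comparison between the shell and the interior.

For Theorem 1.3 we replace balls by Nisan–Wigderson designs [NW94], in the weak form of [RRV02]. These need many more items but lose less. An adversary who sees the sketch then leaves only items about which the sketch is undecided.

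For Theorem 1.4 we run a density threshold [BMKK14] on a fractional solution, as in [AEF+20]. An item's fraction is inversely proportional to its gain, like the sampling probabilities of [ZTG22], so no single removal does much damage. Only $O(m)$ items receive a fraction below one, and only their contents are sketched. Every other accepted item is represented by its name and one number.

## 3 Lower Bounds

### 3.1 Oblivious Removals

**Definition 3.1.** An *$(n_0,t,r,s)$-spike system* consists of $n_0$ items with sets $A_e$, and of $t$ *cores* $D_w\subseteq U$ of size at most $s$. Each core has a list $M_w$ of $r$ pairs $(e,x)$, called *spikes*, such that:

1. $A_e\setminus D_w=\{x\}$ for each $(e,x)\in M_w$;
2. the points $x$ in $M_w$ are distinct, and hence so are the items;
3. no pair belongs to two lists.

Disjoint copies of a system can be combined in two ways. Keeping the cores of $a$ copies separate gives an $(an_0,at,r,s)$-system. Merging corresponding cores and lists gives an $(an_0,t,ar,as)$-system.

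The following lemma is the main construction. For a large constant $q$ it has nearly $n_0^2$ spikes, and its cores are polynomially smaller than its lists.

**Lemma 3.2.** For all integers $q\ge1$ and $\ell\ge8q^2$ there is a spike system on at most $n_0$ points with
$$n_0=(245q)^\ell,\qquad t=q^\ell,\qquad r\ge q^\ell,\qquad s\le 2^{1-\ell/(8q^2)}\,r .$$

If spikes are deleted at random, the sketch has to remember some remaining spikes in every list.

**Lemma 3.3.** Suppose there is an $(n_0,t,r,s)$-spike system with $n_0\le n$, $n_0-r\le m$, $r\ge16\alpha k$ and $s\le k/(8\alpha)$. Under cardinality constraint $k$, a $1/\alpha$-approximation against oblivious removals requires $tk/(4\alpha)$ bits.

For example, distinct singletons with one empty core form a spike system. This shows that the additive term $K$ in Theorem 1.4 is needed for constant $\alpha$ and large $n$. Combining the two lemmas gives the following.

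**Theorem 3.4.** For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $k$ and all $m\ge k^{1+\delta}$. Under cardinality constraint $k$, a $k^{-\gamma}$-approximation against oblivious removals requires $mk^{1-\delta}$ bits.

The proofs, including those of Theorem 1.2 and Corollary 1.6, are in Appendix A.

### 3.2 Adversarial Removals

Against an adversary who sees the sketch, every spike costs a constant number of bits.

**Lemma 3.5.** Suppose there is an $(n_0,t,r,s)$-spike system with $n_0\le m$, $r\ge16k$ and $s<k/\alpha$. Under cardinality constraint $k$, a $1/\alpha$-approximation against adversarial removals requires $tr/4-1$ bits.

**Lemma 3.6.** For all positive integers $b,\ell,u$ there is a spike system with
$$n_0=2^{b\ell},\qquad r=2^\ell,\qquad tr\ge un_0/2,\qquad s\le2(u-1)(1+1/b)^\ell .$$

Appendix B proves both lemmas and derives Theorem 1.3.

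## 4 Streaming Algorithms

Both algorithms run one copy for each guess $v\in\{1,2,4,\dots\}$, $v\le|U|$, of $\mathrm{OPT}(V\setminus E)$. Both use the following form of the sampling lemma of [BEM17, MV17]. All proofs are in Appendix C.

**Lemma 4.1.** Let $T\ge1$ be an integer, let $\mathcal F$ be a family of at most $2^T$ subsets of $V$, and let $v>0$ and $\epsilon\in(0,1)$. Let $p$ be $64T/(\epsilon^2v)$, rounded up to a power of two and capped at $1$. Sample each point with probability $p$, $4T$-wise independently. Let $\hat f(Z)$ be $1/p$ times the number of sampled points covered by $Z$. Then with probability at least $1-2^{-T}$,
$$|\hat f(Z)-f(Z)|\le\epsilon\max\{f(Z),v\}\qquad\text{for all }Z\in\mathcal F .$$

Note that $pv\le128T/\epsilon^2$ and that the sample is described by $\tilde O(T)$ bits. We always take $T\ge10\log_2(2n|U|)$, so that all uses of the lemma succeed together with high probability.

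### 4.1 Single Knapsack Constraint

The procedure FILTER splits the accepted items into a light set $I$ and a heavy set $H$. Think of each accepted item $e$ as present independently with probability $y_e$. Then $\pi_x$ is the probability that point $x$ is uncovered.

**Algorithm 1.** FILTER$(v)$

1. Set $\tau=v/(2K)$, $\lambda=v/(8m)$, $F=0$, $I=H=\emptyset$, and $\pi_x=1$ for all $x$.
2. For each arriving item $e$, as long as $F<v/4$:
   - Let $g=\sum_{x\in A_e}\pi_x$. If $g<\tau c(e)$, discard $e$ and go to the next item.
   - Let $y_e$ be the largest of $1,\frac12,\frac14,\dots$ with $y_eg\le\lambda$. Call $g_e=y_eg$ the *gain* of $e$.
   - Add $g_e$ to $F$, and multiply $\pi_x$ by $1-y_e$ for each $x\in A_e$.
   - Add $e$ to $I$ if $y_e=1$, and to $H$ otherwise.

We write $g(Y)=\sum_{e\in Y}g_e$.

**Lemma 4.2.** The set $I$ is feasible, $|H|\le6m$, and $f(Y)\ge g(Y)$ for every $Y\subseteq I$. If $|E|\le m$ and $\mathrm{OPT}(V\setminus E)\ge v$, then $g(I\setminus E)\ge v/32$ or $\mathrm{OPT}(H\setminus E)\ge v/32$.

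The decoder can test the first alternative from the gains alone. The second involves only $2^{\tilde O(\kappa)}$ feasible sets, so it can be tested on a sample in which value $v$ corresponds to $\tilde O(\kappa)$ points. This leads to Theorem 1.4.

The same sketch handles $d$ knapsacks, each of budget $K$. As in [AMYZ19], let $c(e)$ be the largest of the $d$ costs of $e$. A set satisfying all $d$ constraints has $c$-cost at most $dK$, so it splits into at most $2d+1$ sets of $c$-cost at most $K$. The ratio becomes $\Omega(1/(d\alpha))$ and the size is unchanged.

### 4.2 Edge Arrivals

We modify the sketch of [BEM17] by raising the degree cap on points by $m$ and adding a cap on items. We assume $\epsilon\le1/2$.

**Algorithm 2.** CAPPED$(v)$

1. Sample points as in Lemma 4.1, with $\mathcal F$ the sets of at most $k$ items and $T=\tilde O(k)$.
2. Set $L=\lceil4pv\rceil$ and $\Delta=m+\lceil n/(\epsilon^2k)\rceil$.
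3. Keep an arriving pair $(e,x)$ if $x$ is sampled, $e$ is in fewer than $L$ kept pairs, and $x$ is in fewer than $\Delta$ kept pairs.
4. Abandon this guess if more than $5\Delta L$ pairs are kept.

Let $h_v(Z)$ be $1/p$ times the number of points that $Z$ covers through kept pairs. For each guess that was not abandoned, the decoder runs the greedy algorithm for $h_v$ on $V\setminus E$ and obtains $Z_v$. It returns the set with the largest score $h_v(Z_v)-\epsilon v$. This gives Theorem 1.5.

## 5 Conclusion

For coverage, a robust summary needs about $K+m$ items but about $K+m\min\{K,m\}$ bits. The additive bound depends on the oracle, even if one accepts a small polynomial approximation factor.

Some questions remain. We do not know whether the factor $\kappa^\delta$ can be replaced by logarithms when $m$ is polynomial in $K$, nor the exact trade-off for polynomial $\alpha$ in that range. For $m\ll K$, our one-pass encoder uses more memory than the sketch it outputs, and it would be interesting to know whether this is necessary.

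## A Missing Proofs from Section 3.1

**Proof of Lemma 3.2.** Let $\mathcal B(R)=\{z\in\mathbb Z^\ell:\|z\|^2\le R\}$. For $a\ge1$, the unit cubes centered at the points of $\mathcal B(a^2\ell)$ lie in a ball of radius $1.5a\sqrt\ell$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/\ell)^{\ell/2}$, so
$$|\mathcal B(a^2\ell)|\le(7a)^\ell. \tag{1}$$

*A heavy shell.* The map $(z,z')\mapsto2z+z'$ is an injection from $\mathcal B(q^2\ell)\times\{0,1\}^\ell$ into $\mathcal B(9q^2\ell)$. Hence $|\mathcal B(R)|$ grows by a factor of at least $2^\ell$ as $R$ goes from $q^2\ell$ to $9q^2\ell$ in $8q^2$ steps of size $\ell$. One of these steps ends at a value $R$ with
$$|\mathcal B(R)|\ge\beta\,|\mathcal B(R-\ell)|,\qquad\text{where }\beta=2^{\ell/(8q^2)}\ge2 .$$
Fix this $R$. Let $\Sigma=\mathcal B(R)\setminus\mathcal B(R-\ell)$, $r=|\Sigma|$ and $s=|\mathcal B(R-\ell)|$. Then $r\ge(\beta-1)s\ge\beta s/2$. Also $r\ge s\ge q^\ell$, because $\{1,\dots,q\}^\ell\subseteq\mathcal B(R-\ell)$.

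*Points and items.* Let $U=\mathcal B(16q^2\ell)$. Color $U$ greedily so that distinct points of the same color have squared distance greater than $\ell$. By (1), $7^\ell$ colors suffice. Call the coloring $\chi$. For each $z\in\mathcal B(25q^2\ell)$ and each color $j$, create an item $(z,j)$ with
$$A_{z,j}=\{x\in U:\ \|2x-z\|^2\le R,\ \chi(x)=j\}.$$
By (1) there are at most $(28q)^\ell$ points and at most $(35q)^\ell7^\ell=n_0$ items. Add empty items to reach exactly $n_0$.

*Cores and spikes.* For each $w\in\{1,\dots,q\}^\ell$, let
$$D_w=w+\mathcal B(R-\ell),\qquad M_w=\bigl\{\bigl((w+x,\chi(x)),\,x\bigr):x\in w+\Sigma\bigr\}.$$
Since $\|w\|\le q\sqrt\ell$ and $\sqrt R\le3q\sqrt\ell$, all these points lie in $U$. Moreover $\|w+x\|\le2\|w\|+\|x-w\|\le5q\sqrt\ell$, so the listed items exist.

Fix a spike of $M_w$, with point $x$ and set $A=A_{w+x,\chi(x)}$. We have $2x-(w+x)=x-w\in\Sigma$, so $x\in A\setminus D_w$. Let $x'$ be any other point of $A$. By the parallelogram law,
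$$2\|x'-w\|^2+2\|x'-x\|^2=\|2x'-w-x\|^2+\|x-w\|^2\le2R .$$
The points $x$ and $x'$ have the same color, so $\|x'-x\|^2>\ell$. Thus $\|x'-w\|^2<R-\ell$, that is, $x'\in D_w$. This proves condition 1. Condition 2 holds by construction. Condition 3 holds because a spike $((z,j),x)$ determines $w=z-x$. ∎

**Proof of Lemma 3.3.** Let $p=k/r\le1/(16\alpha)$. Retain each spike independently with probability $p$. For each spike $(e,x)$ that is not retained, delete $x$ from $A_e$. Pad the instance to $n$ items with empty sets.

Let $E_w$ consist of the $n_0-r$ items of the system that do not appear in $M_w$. For $Z\subseteq V\setminus E_w$, let $X_w(Z)$ count the retained spikes of $M_w$ whose items lie in $Z$. By conditions 1 and 2,
$$X_w(Z)\le f(Z)\le X_w(Z)+s .$$
The number $N$ of retained spikes in $M_w$ has mean $k$ and variance at most $k$. Therefore
$$\mathbb E\,\mathrm{OPT}(V\setminus E_w)\ge\mathbb E\min\{k,N\}=k-\tfrac12\mathbb E|N-k|\ge k-\tfrac12\sqrt k\ge k/2 .$$
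Let $Z_w$ be the output on $E_w$, and let $Y=\sum_wX_w(Z_w)$. Averaging the approximation guarantee over the random instance gives
$$\mathbb EY\ge t\Bigl(\frac k{2\alpha}-s\Bigr)\ge\frac{3tk}{8\alpha}. \tag{2}$$

Fix the coins so that (2) still holds. Each string $\sigma\in\{0,1\}^B$ determines all $t$ outputs, and hence selects at most $tk$ spikes. These are distinct by condition 3. If $Y_\sigma$ counts the retained ones among them, then $\mathbb E\,2^{Y_\sigma}\le(1+p)^{tk}$. Since $Y$ always equals some $Y_\sigma$, Jensen's inequality gives
$$2^{\mathbb EY}\le\mathbb E\,2^Y\le\sum_\sigma\mathbb E\,2^{Y_\sigma}\le2^B(1+p)^{tk}\le2^{B+2ptk}.$$
With (2), we get $B\ge\frac{3tk}{8\alpha}-\frac{tk}{8\alpha}=\frac{tk}{4\alpha}$. ∎

**Proof of Theorem 3.4.** Choose an integer $q$ such that $Q=245q$ satisfies $Q^{\delta/4}\ge245$. Set
$$\eta=\frac1{8q^2\log_2Q},\qquad\gamma=\min\{\eta/3,\ \delta/5\},\qquad\alpha=k^\gamma,\qquad\ell=\lfloor\log_Qk\rfloor .$$
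For large $k$, Lemma 3.2 gives an $(n_0,t,r,s)$-system with
$$r\le n_0\le k,\qquad n_0/r\le245^\ell\le k^{\delta/4},\qquad t\ge k^{1-\delta/4}/Q,\qquad s\le4k^{-\eta}r .$$

First merge $a=\lceil16\alpha k/r\rceil$ copies. Then $16\alpha k\le ar\le17\alpha k$, and for large $k$,
$$as\le68\alpha k^{1-\eta}\le\frac k{8\alpha},\qquad an_0\le17\alpha k^{1+\delta/4}\le m .$$
Next take $a'=\lfloor m/(an_0)\rfloor\ge m/(34\alpha k^{1+\delta/4})$ separate copies of the result. This is an $(a'an_0,\,a't,\,ar,\,as)$-system with at most $m$ items and at most $m$ points. By Lemma 3.3,
$$B\ge\frac{a'tk}{4\alpha}\ge\frac{mk^{1-\delta/2-2\gamma}}{136\,Q}.$$
Since $2\gamma<\delta/2$, this is at least $mk^{1-\delta}$ for large $k$. ∎

**Proof of Theorem 1.2.** Apply Theorem 3.4 with $\delta'=\delta/2$, obtaining an exponent $\gamma'$. Let $k=\lfloor\kappa^{1/(1+\delta')}\rfloor$, so that $k\le K$ and $m\ge k^{1+\delta'}$. Giving every item cost $K/k$ turns the knapsack into cardinality constraint $k$. For large $\kappa$ we have $k\ge\sqrt\kappa$ and $k^{1-\delta'}\ge\kappa^{1-\delta}$. The claim follows with $\gamma=\gamma'/2$. ∎

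**Proof of Corollary 1.6.** Take $K=m=n$, and let $\gamma$ be half the exponent given by Theorem 1.2. A decoder that maximizes $\tilde f$ over the feasible subsets of $V\setminus E$ has expected ratio at least $n^{-\gamma}/2\ge n^{-2\gamma}$, so that theorem applies.

For cuts, add a vertex $*$ to $V$ and create the hyperedge $\{*\}\cup\{e:x\in A_e\}$ for each point $x$. Every $Z\subseteq V$ then cuts exactly $f(Z)$ hyperedges. ∎

## B Missing Proofs from Section 3.2

**Proof of Lemma 3.5.** Consider the $2^{tr}$ instances obtained by retaining or deleting each spike, padded with empty items. Fix the coins so that at least half of these instances are answered correctly for all $E$. Among those, some class $\mathcal C$ of size at least $2^{tr-B-1}$ shares a single sketch. Let $\mathcal C_w\subseteq\{0,1\}^{M_w}$ be the projection of $\mathcal C$ to the list $M_w$.

Suppose that $\mathcal C_w$ shatters a set $J$ of $2k$ spikes, meaning that it realizes every pattern on $J$. Remove all items of the system except those of $J$. The output $Z$ is the same for every instance in $\mathcal C$. Some instance in $\mathcal C$ retains, among the spikes of $J$, exactly those whose items are outside $Z$. In that instance the optimum is at least $k$, while $f(Z)\le s<k/\alpha$. This is a contradiction.

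By the Sauer–Shelah lemma [Sau72], a family of binary vectors of length $r$ that shatters no $2k$ coordinates has at most $(er/2k)^{2k}$ members. Since $r\ge16k$, this is at most $(8e)^{r/8}\le2^{3r/4}$. Hence $2^{tr-B-1}\le\prod_w|\mathcal C_w|\le2^{3tr/4}$. ∎

**Proof of Lemma 3.6.** The items are the binary $\ell\times b$ matrices $z$. A *window* is a set of positions containing exactly one position from each row. Given windows $W_1,\dots,W_u$, let
$$A_z=\{(i,z|_{W_i}):1\le i\le u\}.$$
For each $i$ and each assignment $y$ to the positions outside $W_i$, form the list of pairs $(z,(i,z|_{W_i}))$ over the $2^\ell$ matrices $z$ that extend $y$. Its core consists of the points $(j,z|_{W_j})$ with $j\ne i$, over the same matrices. The three conditions of Definition 3.1 hold, and the core has size $s_i=\sum_{j\ne i}2^{|W_i\cap W_j|}$.

For independent uniform windows, $\mathbb Es_i=(u-1)(1+1/b)^\ell$. Fix windows for which the average of the $s_i$ is at most this value. At least half of the indices $i$ have $s_i$ at most twice this value, and we keep only their lists. Each such index contributes $n_0$ spikes. ∎

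**Proof of Theorem 1.3.** Choose $\ell$ with $16k\le2^\ell<32k$. Let $\theta=(1+1/b)^\ell\le(32k)^{2/b}$ and $u=\lceil k/(2\alpha\theta)\rceil$. Lemma 3.6 gives a system with $n_0\le m$, $r\ge16k$ and $s<k/\alpha$. Taking $\lfloor m/n_0\rfloor$ separate copies yields at least $mu/4$ spikes. By Lemma 3.5 and $m\ge32$,
$$B\ge\frac{mu}{16}-1\ge\frac{mu}{32}=\Omega\bigl(mk^{1-2/b}/\alpha\bigr).\qquad∎$$

## C Missing Proofs from Section 4

**Proof of Lemma 4.1.** We may assume $p<1$. We use the following bound of [BR94]. If $X$ is a sum of $j$-wise independent variables in $[0,1]$ with $\mathbb EX=\mu$, and $j\ge4$ is even, then
$$\Pr[|X-\mu|\ge a]\le8\bigl((j\mu+j^2)/a^2\bigr)^{j/2}.$$
For $Z\in\mathcal F$, let $M=p\max\{f(Z),v\}\ge64T/\epsilon^2$. Take $X=p\hat f(Z)$, $j=4T$ and $a=\epsilon M$. Since $\mu,j\le M$, the bound is at most $8\cdot8^{-2T}\le2^{-2T}$. A union bound over $\mathcal F$ finishes the proof. ∎

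**Proof of Lemma 4.2.** At all times $F=\sum_x(1-\pi_x)$ and $F\le v/4+\lambda\le3v/8$. Each accepted item has $g_e\ge\tau y_ec(e)$, so
$$\sum_ey_ec(e)\le F/\tau\le K. \tag{3}$$
In particular, $I$ is feasible. Each item of $H$ has $g_e>\lambda/2$, so $|H|\le6m$.

Let $\mathcal R$ contain each accepted item $e$ independently with probability $y_e$. Then $g_e$ is the expected number of points whose first covering item in $\mathcal R$ is $e$. Hence
$$\mathbb Ef(\mathcal R\cap Y)\ge g(Y)\qquad\text{for all }Y\subseteq I\cup H. \tag{4}$$
For $Y\subseteq I$ this reads $f(Y)\ge g(Y)$. For the last claim, we consider two cases according to the final value of $F$.

*Case 1: $F<v/4$.* Let $O$ be an optimal solution in $V\setminus E$, and let $\pi$ denote the final probabilities. Every $e\notin H$ satisfies $\sum_{x\in A_e}\pi_x\le\tau c(e)$. Indeed, either $e\in I$ and the sum is zero, or $e$ was discarded and the sum has not increased since. Therefore
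$$f(O\setminus H)\le\sum_x(1-\pi_x)+\sum_{e\in O\setminus H}\ \sum_{x\in A_e}\pi_x\le\frac v4+\tau K=\frac{3v}4 .$$
It follows that $\mathrm{OPT}(H\setminus E)\ge f(O\cap H)\ge v/4$.

*Case 2: $F\ge v/4$.* Every gain is at most $\lambda$, so
$$g(I\setminus E)+g(H\setminus E)\ge v/4-m\lambda=v/8 .$$
Any set $W$ splits into at most $2c(W)/K+1$ feasible sets: start from singletons and merge until at most one part costs $K/2$ or less. By (3), (4) and subadditivity,
$$g(H\setminus E)\le\mathbb E\bigl[2c(\mathcal R)/K+1\bigr]\cdot\mathrm{OPT}(H\setminus E)\le3\,\mathrm{OPT}(H\setminus E).$$
Thus $g(I\setminus E)+3\,\mathrm{OPT}(H\setminus E)\ge v/8$, which gives the claim. ∎

**Proof of Theorem 1.4.** *Encoding.* For each guess $v$, run FILTER$(v)$. Then draw a fresh sample as in Lemma 4.1, with $\epsilon=1/256$ and $\mathcal F$ the feasible subsets of $H$. There are at most $(n+1)^{6\kappa}$ such subsets, so $T=\tilde O(\kappa)$. Call $e\in H$ *large* if $|A_e|\ge v/\alpha$. Store:

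- the names of the items of $I$, and their gains rounded down to powers of two;
- the names and costs of the items of $H$, and which of them are large;
- the sampled points of every item of $H$ that is not large.

The expected number of stored points is at most $6mpv/\alpha=\tilde O(m\kappa/\alpha)$. Resample until the number is at most twice this bound. By Markov's inequality, this at most doubles the failure probability of Lemma 4.1. The total size is $\tilde O(K+m+m\kappa/\alpha)$, which is as claimed because $\alpha\le\kappa$.

*Decoding.* For each guess $v$, try the following steps in order. The guess fails if none of them returns a set.

1. If a large item survives, return it.
2. If the rounded gains of $I\setminus E$ sum to at least $v/64$, return $I\setminus E$.
3. Run the polynomial-time $(1-1/e)$-approximation for monotone submodular maximization under one knapsack [Svi04] on $\hat f$ over $H\setminus E$. Return its output $Z$ if $\hat f(Z)\ge v/128$.

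Step 3 can be carried out because it is reached only when no large item survives. Condition on the events of Lemma 4.1, which do not depend on $E$. A set returned in step 1, 2 or 3 then has value at least $v/\alpha$, $v/64$ or $v/256$, respectively.

Suppose $\mathrm{OPT}(V\setminus E)\ge v$ and step 3 is reached. Then $g(I\setminus E)<v/32$, so Lemma 4.2 gives $\mathrm{OPT}(H\setminus E)\ge v/32$. Hence $\hat f(Z)\ge(1-1/e)(v/32-v/256)\ge v/128$, and the guess does not fail.

The decoder outputs the answer of the largest guess that does not fail, or $\emptyset$ if all fail. Its value is at least $\mathrm{OPT}(V\setminus E)/(2\max\{\alpha,256\})$.

*One pass.* For each guess $v$, first sample as in Lemma 4.1 with $\epsilon=2^{-10}$ and $\mathcal F$ the family of all feasible sets. Then $pv=\tilde O(K)$. Truncate each arriving sampled set to at most $\lceil pv\rceil$ points, and let $f'$ be the resulting coverage function. Apply the construction above to $f'$, with $\alpha=1$ and the single guess $v'=pv/2$.

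If a feasible $O\subseteq V\setminus E$ has $f(O)\ge v$, then $f'(O)\ge v'$. Indeed, either no item of $O$ was truncated and $f'(O)=p\hat f(O)$, or a truncated item alone has value at least $pv$. So this guess does not fail. Conversely, a returned set has $p\hat f(Z)\ge f'(Z)\ge v'/256$, which implies $f(Z)\ge v/1024$. The largest guess that does not fail therefore gives a constant ratio.

During the pass, FILTER holds the names and rounded gains of $I$, the at most $F\le v'$ points covered by $I$, and the items of $H$ with their truncated sets and fractions. From these it recomputes any $\pi_x$ exactly, as a dyadic number of $\tilde O(m)$ bits. The memory is $\tilde O(mK)$ bits. ∎

**Proof of Theorem 1.5.** Each guess stores $O(\Delta L)=\tilde O(mk/\epsilon^2+n/\epsilon^4)$ pairs. Condition on the events of Lemma 4.1, which do not depend on $E$. For every guess $v$ and every feasible $Z$ we have $h_v(Z)\le\hat f(Z)$, so
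$$h_v(Z)-\epsilon v\le(1+\epsilon)f(Z). \tag{5}$$

Let $O$ be optimal in $V\setminus E$. We may assume $f(O)\ge1$. Consider the guess with $v\le f(O)<2v$, run without step 4. Any $k$ surviving items cover fewer than $2(1+\epsilon)pv\le L$ sampled points. In particular, no surviving item reaches its cap.

*The guess is not abandoned.* Removed items account for at most $mL$ kept pairs. Let $\mathcal R$ contain each surviving item independently with probability $1/\Delta$, so that $\mathbb E|\mathcal R|\le k$. In expectation, $\mathcal R$ covers at most $L\cdot\mathbb E\lceil|\mathcal R|/k\rceil\le2L$ sampled points. A point that lies in $j\le\Delta$ kept pairs with surviving items is covered with probability at least $j/(2\Delta)$. So surviving items account for at most $4\Delta L$ kept pairs, and the total is at most $5\Delta L$.

*A good solution remains.* Call a sampled point *lost* if $O$ covers it, but not through a kept pair. A lost point has reached its cap, so it lies in at least $\Delta-m\ge n/(\epsilon^2k)$ kept pairs with surviving items.

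If $\epsilon^2k\le1$, then $\Delta>n$ and no point is lost. Otherwise let $j=\lceil\epsilon k\rceil\le2\epsilon k$. Place $O$ in $k$ slots, some possibly empty, and overwrite $j$ random slots with independent uniform surviving items. A sampled point of $O$ that is not lost stays covered through a kept pair with probability at least $1-2\epsilon$. A lost point is covered through a kept pair except with probability $(1-1/(\epsilon^2k))^j\le e^{-1/\epsilon}\le\epsilon$.

In both cases, some feasible $Z\subseteq V\setminus E$ has $h_v(Z)\ge(1-2\epsilon)\hat f(O)\ge(1-3\epsilon)f(O)$. The greedy algorithm is a $(1-1/e)$-approximation under a cardinality constraint [NWF78], so the score of this guess is at least $(1-1/e-4\epsilon)f(O)$. By (5), the returned set has value at least $(1-1/e-5\epsilon)f(O)$. Rescaling $\epsilon$ completes the proof. ∎
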